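# How Sparse Is the Adaptive $\ell_1$ Point of a Confidence Ellipsoid? A Square-Root Law in the Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*— The sparse estimator of Rojas, Wahlberg and Hjalmarsson minimizes an adaptively weighted $\ell_1$ norm over a confidence ellipsoid, as a substitute for finding the sparsest point of that ellipsoid. In this paper we determine how good the substitute is. Let the initial estimate of $n$ parameters be Gaussian, with a known covariance of condition number $\kappa$, and let $s$ parameters be non-zero, with arbitrary magnitudes. For the AIC radius or any larger one, the expected number of false inclusions is $O(s\sqrt\kappa\ln 2\kappa)$. This order is attained at the AIC radius, for large $\kappa$ and $s\ge\sqrt\kappa$. With another explicit radius, the prediction risk is $O(s\sqrt\kappa\ln(2\kappa)\ln n)$. The standard guarantees for both quantities are linear in $\kappa$, and for the unweighted $\ell_1$ norm this cannot be improved. Assuming that negative-spike sparse PCA is hard, and in stated ranges of $(n,s,\kappa)$, no polynomial-time method improves on our bounds by a power of $n$.**

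## I. Introduction

A natural way to select a model structure is to look for the simplest model that the data do not reject. Rojas, Wahlberg and Hjalmarsson [1], building on SPARSEVA [2], turn this idea into a three step method. An efficient estimate $z$ is computed, the norm $\sum_i|\theta_i|/|z_i|$ is minimized over a confidence ellipsoid centered at $z$, and the surviving parameters are re-estimated. The weights are those of the nonnegative garrote [3] and the adaptive LASSO [4], and the Lagrangian form of the second step appears in [5].

The analysis in [1] keeps the true parameter fixed while the number of samples grows. Every non-zero parameter is then eventually far above the noise, and the shape of the ellipsoid plays no role. For a given data record, however, parameters may be comparable to their standard errors, and the ellipsoid may be very elongated. It still contains the true parameter, with $s$ non-zero entries, with high probability. How many more entries does the convex program keep?

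Earlier work suggests a factor $\kappa$, the condition number. For sparse least squares with arbitrary data, greedy selection loses a factor $\kappa$ times a logarithm [6]. Axiotis and Sviridenko [7] removed the logarithm, and conjectured that no smaller power of $\kappa$ is achievable in polynomial time. Lin, Mirrokni and Woodruff [8] recently proved this under a small-set expansion hypothesis. Under Gaussian noise, the bounds for the LASSO give $O(s\kappa)$ selected variables and a prediction error $O(s\kappa\ln n)$ [9], [10]. The bounds for the adaptive LASSO in [11] are comparable to those of a thresholded LASSO. Thresholded least squares is minimax for the Euclidean error [12], but the resulting prediction bound is again linear in $\kappa$. Exhaustive search has prediction error $O(s\ln n)$ for every $\kappa$ [13].

We show that, when $z$ is Gaussian, the method of [1] loses only $\sqrt\kappa$, up to logarithms, in sparsity and (with a suitable radius) in prediction. No lower bound on the non-zero parameters and no irrepresentability condition is needed. As far as we know, this dependence has not been established before for any polynomial-time estimator. There is no conflict with [8], where the center of the ellipsoid is adversarial. Notice also that we use the full condition number, whereas several of the cited results use restricted versions, which also cover singular problems.

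The reason for the gain is simple. The weighted norm of the true parameter is a sum of $s$ ratios $|\theta_{0,i}|/|z_i|$, and each ratio exceeds $x$ with probability $O(1/x)$, whatever the parameter and its variance. The weighted norm is therefore about $s$ for *every* $s$-sparse vector. We combine this fact with two standard LASSO arguments: the "slow rate" inequality, and the counting of active variables through the optimality conditions [9], [10].

Section II fixes the setting. Section III states the upper bounds, their sharpness, and a conditional lower bound for all efficient methods. Section IV revisits the example of [1], and Section V concludes. All proofs are in the Appendices.

### Notation

We write $\|x\|_H^2:=x^THx$, and $\mathrm{Cond}(\cdot)$ for the spectral condition number. For $A\subseteq\{1,\dots,n\}$, $\Pi_A$ is the $H$-orthogonal projection onto the vectors supported on $A$. A vector is $s$-sparse if it has at most $s$ non-zero entries. The letters $c,C$ denote positive absolute constants.

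## II. Problem Statement

Let $z$ be the initial estimate of $\theta_0\in\mathbb R^n$, $n\ge2$, based on $N$ samples.

*Assumption 2.1:* $z\sim\mathcal N(\theta_0,P/N)$, where $P>0$ is known and $\mathrm{Cond}(P)\le\kappa$. The vector $\theta_0$ is $s$-sparse, with $s\ge1$.

This holds exactly in full-rank linear regression with Gaussian noise of known variance. For general model structures it is the limiting experiment; see Corollary 3.1.

Put $H:=NP^{-1}$, $w_i:=1/|z_i|$ and $|\theta|_w:=\sum_iw_i|\theta_i|$. The second step of [1], with $R^2:=N\delta_N>0$, is

$$\hat\theta:=\arg\min_\theta\ |\theta|_w\quad\text{s.t.}\quad\|\theta-z\|_H^2\le R^2. \tag{1}$$

The AIC and BIC radii proposed there are $R^2=2n$ and $R^2=n\ln N$. The third step returns $\hat\theta^{RE}:=\Pi_{\hat A}z$, where $\hat A$ is the support of $\hat\theta$.

Either $\hat\theta=0$, or the constraint in (1) is active. In both cases, $\hat\theta$ equals

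$$\hat\theta(\lambda):=\arg\min_\theta\ \tfrac12\|\theta-z\|_H^2+\lambda|\theta|_w \tag{2}$$

for some $\lambda>0$. Conversely, $\hat\theta(\lambda)$ solves (1) with $R=\|\hat\theta(\lambda)-z\|_H$.

Let $S$ be the support of $\theta_0$. We study the number of *false inclusions* $F:=|\hat A\setminus S|$ and the *prediction error* $\|\hat\theta-\theta_0\|_H^2$. In linear regression, the latter is the squared error of the fitted mean response divided by the noise variance. Its expectation for $z$ itself is $n$. Throughout,

$$L:=5+\tfrac12\ln\kappa .$$

*Remark 2.1:* Supports and prediction errors in (1) and (2) do not change when individual parameters are rescaled. Hence, in Theorems 3.1(a), 3.1(b) and 3.2, it suffices that $\mathrm{Cond}(DPD)\le\kappa$ for some diagonal $D>0$.

## III. Theoretical Analysis

### A. Sparseness

*Theorem 3.1 (False inclusions):* Let Assumption 2.1 hold, and let $R^2\ge2n$.

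(a) The solution of (1) satisfies
$$\mathrm E\,F\le 6s\sqrt\kappa\,L+32 .$$

(b) For $\alpha\in(0,1)$, with probability at least $1-\alpha-33/n$,
$$F\le\frac{224\,\kappa s^2L^2\ln n}{\alpha^2R^2}.$$

(c) If the weights are replaced by $w_i=1/\max\{|z_i|,(\|P\|/N)^{1/2}\}$, then $\mathrm E\,F\le12s\sqrt\kappa+32$.

The bound in (a) does not depend on $n$, on $N$, or on the size of the non-zero parameters. Part (b) is stronger when $n$ is much larger than $s\sqrt\kappa$. For fixed $n$, the AIC radius does not give the sparseness property [1]. By (b), it does give $F=0$ with probability tending to one if $\kappa s^2L^2\ln n=o(n)$.

Part (a) carries over to general model structures, including parameters that drift with $N$.

*Corollary 3.1 (General model structures):* Fix $n$, $s$ and $P>0$ with $\mathrm{Cond}(P)\le\kappa$. Let $\theta_{0,N}$ be any sequence of $s$-sparse vectors. Suppose that $\sqrt N(z_N-\theta_{0,N})$ converges in distribution to $\mathcal N(0,P)$, and that $\hat P_N\to P$ in probability. If (1) is solved with $z=z_N$, $H=N\hat P_N^{-1}$ and $N\delta_N\ge2n$, then
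$$\limsup_{N\to\infty}\mathrm E\,F\le6s\sqrt\kappa\,L+32 .$$

### B. Prediction error

A non-zero solution of (1) lies on the boundary of the ellipsoid. For $R^2\ge2n$, its prediction error is therefore typically at least of order $n$. To gain accuracy from sparsity, we choose the radius through its Lagrange multiplier. The rule does not require $s$.

*Theorem 3.2 (Risk):* Let Assumption 2.1 hold, and let $\hat\theta=\hat\theta(\lambda)$ with $\lambda=12\sqrt\kappa\ln n$. Then $\mathrm E\,F\le4s\sqrt\kappa\,L+1$, and
$$\mathrm E\|\hat\theta-\theta_0\|_H^2+\mathrm E\|\hat\theta^{RE}-\theta_0\|_H^2\le C\,s\sqrt\kappa\,L\ln n .$$

### C. Sharpness

*Theorem 3.3 (Lower bounds for the program):* There are absolute constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $s\ge\sqrt\kappa$.

(a) There is an instance $(n,P,\theta_0)$ of Assumption 2.1 in which, with probability at least $1/2$:

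- the solution of (1) with $R^2=2n$ has $F\ge c\,s\sqrt\kappa\ln\kappa$;
- the solution for every $R>0$ has prediction error at least $c\,s\sqrt\kappa\ln\kappa$.

(b) If the weights are replaced by $w_i\equiv1$, the same statement holds with $c\,s\kappa$ in both bounds. In that instance, $P$ and $P^{-1}$ have constant diagonals.

In this range, the worst-case value of $\mathrm E\,F$ at the AIC radius is thus exactly of order $s\sqrt\kappa\ln\kappa$. The risk in Theorem 3.2 is within a factor $O(\ln n)$ of the best possible for any choice of radius.

Part (b) shows that the gain comes from the weights, and that standardizing the regressors is no substitute for them. Related lower bounds for the LASSO, based on block or diagonal designs, appear in [12], [14].

### D. Computational optimality

Could another efficient method do better? We use the following assumption of Buhai, Ding and Tiegel [15], who support it by low-degree and statistical query lower bounds. It is a conjecture, and only Theorem 3.4 depends on it. As in [15], algorithms operate on real-valued samples.

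*Assumption 3.1 (Negative-spike sparse PCA):* Let $\sigma$ be uniform among the vectors in $\{0,\pm1\}^d$ with exactly $k$ non-zero entries, and let $v=(-1,\sigma^T)^T/\sqrt{k+1}$. Fix $\delta\in(0,0.1]$, and let $\beta\in(0,1)$, possibly depending on $k$. Given $o(\min\{d,k^{2-\delta}\})$ samples, no polynomial-time algorithm distinguishes $\mathcal N(0,I-\beta vv^T)$ from $\mathcal N(0,I)$ with success probability $1-o(1)$.

*Theorem 3.4 (Lower bounds for efficient methods):* Let Assumption 3.1 hold. Fix $\varepsilon>0$, $a\in(0,1)$ and $b\in(0,1]$, and put $s=\lfloor n^a\rfloor$ and $\kappa=n^b$. No randomized polynomial-time algorithm with input $(z,H)$ accomplishes either of the following tasks with probability $1-o(1)$, uniformly over Assumption 2.1.

(a) For $b\le\min\{2a,2-2a\}$: return a vector, sparse or not, with prediction error at most $n^{-\varepsilon}s\sqrt\kappa$.

(b) For $1-a<b\le2-2a$ and a given $R^2\in[2n,n\ln n]$: return a point of the ellipsoid in (1) with at most $n^{-\varepsilon}\kappa s^2/n$ non-zero entries.

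These bounds match Theorems 3.2 and 3.1(b), respectively, up to factors $n^{o(1)}$. For $a\ge1/2$ and $b=2-2a$, the bound in (b) is $n^{-\varepsilon}s\sqrt\kappa$ up to rounding, which matches Theorem 3.1(a).

The idea of regressing one coordinate of a spiked sample on the others is due to [17], and was applied to negative spikes in [15], [16]. Those negative-spike problems have singular designs. Our proof adds simulated observations that make the design regular, with a controlled condition number.

## IV. Example

The echo estimation example of [1] is
$$y_t=\sum_{k=1}^Kb_ku_{t-k}+\frac1{D(q)}e_t,\qquad D(q)=(1-0.9q^{-1})(1-0.8q^{-1}),$$
with white input and Gaussian noise. Take $D$ and the noise variance as known. Conditionally on the input, the generalized least squares estimate of $(b_k)$ then satisfies Assumption 2.1.

As $N\to\infty$, $P^{-1}$ tends to a Toeplitz matrix whose symbol is proportional to $|D(e^{i\omega})|^2$. Since $|D|$ ranges from $0.02$ to $3.42$, the condition number of this matrix increases to $171^2=29241$ as $K\to\infty$. Thus a second-order noise model already produces a large gap between $\kappa$ and $\sqrt\kappa$. Our guarantees scale with the dynamic range of the amplitude response $|D|$, up to a logarithm, rather than with that of the noise spectrum.

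The constants have not been optimized. The bounds are informative for long impulse responses, and not for the value $K=10$ simulated in [1].

## V. Conclusions

For a Gaussian initial estimate, adaptive $\ell_1$ minimization over a confidence ellipsoid loses a factor $\sqrt\kappa\ln\kappa$ in sparsity at the AIC radius, in the worst case, while the unweighted norm can lose a factor $\kappa$. A suitable radius gives the same square-root dependence for the prediction risk. Under Assumption 3.1, these exponents are optimal among efficient methods in the ranges of Theorem 3.4. We leave open the computational lower bound outside those ranges, and whether the factor $\ln n$ in Theorem 3.2 is needed.

## Appendix A: Preliminaries

In Appendices A–C we rescale all coordinates by a common factor so that $\|P\|/N=1$. Then
$$I\le H\le\kappa I,\qquad \|Hx\|_2^2\le\kappa\|x\|_H^2 .$$

Define
$$\xi:=z-\theta_0,\qquad\theta^{o}:=\Pi_Sz,\qquad\eta:=z-\theta^{o},\qquad g:=H\eta .$$
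The vectors $\theta^o-\theta_0$ and $\eta$ are complementary $H$-orthogonal projections of $\xi$. They are therefore independent, and their squared $H$-norms are $\chi^2_{|S|}$ and $\chi^2_{n-|S|}$. Moreover, $\mathrm{Cov}(\eta)\le I$ and $\mathrm{Cov}(g)\le\kappa I$. We have $g_i=0$ for $i\in S$, and $z_i=\eta_i$ for $i\notin S$.

Let $r:=H(z-\hat\theta)$. The optimality conditions of (2) are
$$|r_i|\le\lambda w_i\ \ \text{for all }i,\qquad r_i=\lambda w_i\,\mathrm{sgn}\,\hat\theta_i\ \ \text{for }i\in\hat A . \tag{3}$$
Consequently,
$$r^T(\theta-\hat\theta)\le\lambda|\theta|_w-\lambda|\hat\theta|_w\quad\text{for all }\theta. \tag{4}$$

*Lemma A.1:* Let
$$\Psi:=\sum_{i\in S}\min\{|\theta^o_i/z_i|,\ 1+\sqrt\kappa\,\eta_i^2\}.$$
There is a vector $\theta^*$ supported on $S$ such that
$$|\theta^*|_w+\kappa^{-1/2}\|\theta^*-\theta^o\|_H^2\le\Psi. \tag{5}$$
Furthermore, $\mathrm E\Psi\le sL$.

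*Proof:* For $i\in S$, set $\theta_i^*=\theta_i^o$ if the first term attains the minimum, and $\theta^*_i=z_i$ otherwise. Then (5) follows from $H\le\kappa I$.

For the expectation, condition on $\theta_i^o=t\ne0$, and let $x>1$. The event $|t|>x|t+\eta_i|$ places $\eta_i$ in an interval of length $2|t|/x$, at distance $y=|t|(1-1/x)$ from the origin. It is a null event if $\eta_i\equiv0$. Otherwise, the centered Gaussian density $\varphi$ of $\eta_i$ satisfies $y\varphi(y)\le(2\pi e)^{-1/2}<1/4$. Hence
$$\Pr\{|\theta_i^o/z_i|>x\}\le\frac{1}{2(x-1)} .$$
Also, $\Pr\{\sqrt\kappa\,\eta_i^2>u\}\le3\kappa/u^2$. Each term of $\Psi$ thus has expectation at most
$$1+\int_0^\infty\min\Big\{1,\frac1{2u},\frac{3\kappa}{u^2}\Big\}du\le1+\tfrac12+\tfrac12\ln(2\kappa)+3\le L.\qquad∎$$

## Appendix B: Proofs of Theorem 3.1 and Corollary 3.1

We may assume that $\hat\theta\ne0$, so that $\|\hat\theta-z\|_H=R$. Let $\rho:=\|z-\theta^*\|_H$. By orthogonality and (5),
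$$\rho^2\le\|\eta\|_H^2+\sqrt\kappa\,\Psi .$$

Taking $\theta=\theta^*$ in (4) gives a lower bound on the multiplier:
$$\lambda\Psi\ge r^T(\theta^*-\hat\theta)=R^2-r^T(z-\theta^*)\ge R(R-\rho).$$
Put $Z^2:=\sum_{i\in\hat A\setminus S}w_i^{-2}$. By (3) and the Cauchy–Schwarz inequality,
$$\lambda F=\sum_{i\in\hat A\setminus S}|r_i|/w_i\le Z\|r\|_2\le Z\sqrt\kappa\,R .$$
Eliminating $\lambda$, we obtain
$$F\,(R-\rho)\le\sqrt\kappa\,\Psi Z. \tag{6}$$

Let $\mathcal E:=\{\|\eta\|_H^2\le5n/4\}$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le32/n$.

*Part (a).* We have $Z\le\|\eta\|_2\le\|\eta\|_H$. Suppose that $\mathcal E$ holds. If $\sqrt\kappa\Psi\le n/4$, then (6) yields
$$F\le\frac{\sqrt{5/4}}{\sqrt2-\sqrt{3/2}}\sqrt\kappa\,\Psi\le6\sqrt\kappa\,\Psi .$$
Otherwise, $F\le n<4\sqrt\kappa\Psi$. Hence, for every realization,
$$F\le\min\{n,\ 6\sqrt\kappa\,\Psi+n\mathbf 1_{\mathcal E^c}\}. \tag{7}$$
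Taking expectations proves (a).

*Part (b).* With probability at least $1-\alpha-33/n$, the event $\mathcal E$ holds, $\Psi\le sL/\alpha$, and $z_i^2\le4\ln n$ for all $i\notin S$. Then $Z^2\le4F\ln n$.

If $\sqrt\kappa\Psi\le R^2/8$, then $\rho^2\le3R^2/4$, and so $(R-\rho)^2\ge R^2/56$. Thus (6) gives $F\le224\kappa\Psi^2\ln n/R^2$. Otherwise, $F\le R^2/2<32\kappa\Psi^2/R^2$, which is smaller than the same bound.

*Part (c).* Now $w_i=1/\max\{|z_i|,1\}$. Inequality (5) holds with $\theta^*=\theta^o$ and $\Psi=\sum_{i\in S}(1+|\eta_i|)$, and $\mathrm E\Psi\le2s$. On $\mathcal E$ we have $\rho^2\le5n/4$ and $Z^2\le n+\|\eta\|_2^2\le9n/4$. So (6) gives $F\le6\sqrt\kappa\Psi$ on $\mathcal E$, and the claim follows. ∎

*Proof of Corollary 3.1:* Inequality (7) is deterministic. It holds with $\hat P_N$ and $\mathrm{Cond}(\hat P_N)$ in place of $P$ and $\kappa$, whenever $\hat P_N>0$ and $z_N$ has no zero entry. This event has probability tending to one.

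From any subsequence, extract a further one along which $S$ is constant and $\sqrt N\theta_{0,N}$ converges in $[-\infty,\infty]^n$. By the continuous mapping theorem, the right side of (7) converges in distribution to its Gaussian counterpart. A coordinate with an infinite limit contributes $1\le L$ to $\Psi$. Lemma A.1 bounds the other terms, since its proof only requires $\theta_0$ to vanish outside $S$. The right side of (7) is bounded by $n$, so its expectation converges too. ∎

## Appendix C: Proof of Theorem 3.2

Let $\mathcal G$ be the event that $z_i^2\le6\ln n$ and $g_i^2\le6\kappa\ln n$ for all $i\notin S$. Then $\Pr(\mathcal G^c)\le2/n^2$. On $\mathcal G$ we have $|g_i|\le\lambda w_i/2$ for all $i$.

Put $\Delta:=\hat\theta-\theta^o$ and $\Delta^*:=\theta^*-\theta^o$, so that $r=g-H\Delta$. Since $g^T\theta^*=0$, on $\mathcal G$ we have
$$r^T(\theta^*-\hat\theta)=-g^T\hat\theta+\Delta^TH(\Delta-\Delta^*)\ge-\tfrac\lambda2|\hat\theta|_w+\tfrac12\|\Delta\|_H^2-\tfrac12\|\Delta^*\|_H^2 .$$
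Combining this with (4), (5) and $2\lambda\ge\sqrt\kappa$ gives
$$\|\Delta\|_H^2\le2\lambda|\theta^*|_w+\|\Delta^*\|_H^2\le2\lambda\Psi. \tag{8}$$

By (3), each false inclusion on $\mathcal G$ satisfies $|(H\Delta)_i|\ge\lambda w_i/2$. Hence
$$F\,\frac{\lambda^2}{24\ln n}\le\|H\Delta\|_2^2\le2\kappa\lambda\Psi ,$$
that is, $F\le4\sqrt\kappa\Psi$. It follows that $\mathrm E\,F\le4s\sqrt\kappa L+2/n$.

By (8), the contribution of $\mathcal G$ to $\mathrm E\|\hat\theta-\theta_0\|_H^2$ is at most $4\lambda sL+2s$. Comparing with $\theta=z$ in (2) shows that $\|\hat\theta-z\|_H^2\le2\lambda n$ always. The contribution of $\mathcal G^c$ is thus at most
$$4\lambda n\Pr(\mathcal G^c)+2\big(\mathrm E\|\xi\|_H^4\,\Pr(\mathcal G^c)\big)^{1/2}\le4\lambda+4 .$$
This proves the risk bound for $\hat\theta$.

For the refined estimator, orthogonality gives
$$\|\hat\theta^{RE}-\theta_0\|_H^2=\|\Pi_{\hat A}\xi\|_H^2+\|(I-\Pi_{\hat A})\theta_0\|_H^2\le\|\Pi_{\hat A}\xi\|_H^2+\|\hat\theta-\theta_0\|_H^2 .$$
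For a fixed set $A$, $\mathrm E\exp(\|\Pi_A\xi\|_H^2/4)=2^{|A|/2}$. Therefore
$$\mathrm E\sum_A\exp\big(\tfrac14\|\Pi_A\xi\|_H^2-|A|\ln(\sqrt2\,n)\big)=(1+1/n)^n\le e .$$
Keeping only the term $A=\hat A$ and applying Jensen's inequality,
$$\mathrm E\|\Pi_{\hat A}\xi\|_H^2\le4+4\ln(\sqrt2\,n)\,(s+\mathrm E\,F).\qquad∎$$

## Appendix D: Proof of Theorem 3.3

We specify $\Sigma=P/N=H^{-1}$ directly. It will be block diagonal, so that (2) splits into one problem per block. The integer $\tau\le\sqrt\kappa\le s$ is large. All limits, and the phrase "with high probability", refer to $\tau\to\infty$, uniformly in $s\ge\tau$.

**Pairs.** Let $e_\pm:=(1,\pm1)^T/\sqrt2$. A *pair* is a two-dimensional block with error $\tau^{-1}\omega_+e_++\omega_-e_-$, where $\omega_\pm$ are independent $\mathcal N(0,1)$. On such a block, $He_+=\tau^2e_+$ and $He_-=e_-$. A *null pair* has true parameter zero.

Fix a constant $C_0>0$. Call a null pair *good* if $\omega_+\in[2C_0+1,2C_0+2]$ and $\omega_-\ge2C_0+4$. This has a fixed positive probability. Both entries of $z$ then have modulus at least one, so the weights are at most one in both (a) and (b).

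Let $x$ be the solution on a good pair, and let $\lambda\le C_0\tau$. By (3),
$$\tau\omega_+-\tau^2e_+^Tx\le\sqrt2\,C_0\tau ,$$
so $\tau e_+^Tx\ge1$. The pair thus contains a false inclusion and contributes at least one to the prediction error. If the instance contains $p\to\infty$ null pairs, it follows that, with high probability and simultaneously for all $\lambda\le C_0\tau$,
$$F\ge c\,p\quad\text{and}\quad\|\hat\theta(\lambda)-\theta_0\|_H^2\ge c\,p, \tag{9}$$
where $c$ depends only on $C_0$.

**Part (a).** Let $\tau=\lfloor\sqrt{\kappa/20}\rfloor$ and $h=\tau\ln\tau$. The instance consists of $p=\lfloor hs/100\rfloor$ null pairs and one main block,
$$z_i=1+\tau^{-1/2}\sum_{j=1}^\tau\zeta_{ij}+\tau^{-1}\epsilon_i+(hs)^{-1/2}\epsilon_0,\qquad z_{ij}=\zeta_{ij},$$
for $i\le s$ and $j\le\tau$. All $\zeta_{ij},\epsilon_i,\epsilon_0$ are independent $\mathcal N(0,1)$. For large $\tau$, $n=s(\tau+1)+2p\le0.03hs$.

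Until further notice, all vectors and matrices refer to the main block. Its covariance is
$$\Sigma=\Gamma\Gamma^T+\frac{\theta_0\theta_0^T}{hs},\qquad\Gamma=\begin{bmatrix}\tau^{-1}I&U\\0&I\end{bmatrix},\qquad UU^T=I ,$$
where $U$ forms the normalized sums over $j$. Since $\|\Gamma\|\le2$ and $\|\Gamma^{-1}\|\le2\tau$, the eigenvalues of $\Sigma$ lie in $[1/(4\tau^2),5]$. So do those of the pairs, and hence $\mathrm{Cond}(P)\le\kappa$.

The formula for $\Sigma$ also gives $\|\theta_0\|_H^2\le hs$. With high probability, $\|z-\theta_0\|_H^2\le2s\tau=o(hs)$, and so $\|z\|_H^2\le2hs$. Let $x$ solve (2) on this block. Comparison with $\theta=0$ gives
$$|x|_w\le hs/\lambda. \tag{10}$$

To bound $|x|_w$ from below, put $M:=\tau^{1/4}$ and define a vector $f$ by
$$f_i:=\min\{1/|z_i|,M\}\,\mathbf 1\{\max_j|\zeta_{ij}|\le M\},\qquad f_{ij}:=-f_i/\sqrt\tau .$$
Each entry of $f$ is bounded in modulus by the corresponding weight, so $f^Tx\le|x|_w$. Let $T:=\sum_{i\le s}f_i=f^T\theta_0$.

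Condition on $\epsilon_0$, with $|\epsilon_0|\le\sqrt{hs}$. The $f_i$ are then i.i.d., and each $z_i$ is Gaussian with mean in $[0,2]$ and variance in $[1,2]$. Its density is bounded below on $[0,1]$, so
$$\mathrm E f_i\ge c\ln M-M\tau e^{-M^2/2}.$$
Also $\mathrm{Var}f_i\le M\,\mathrm Ef_i$ and $s\ge\tau$. By Chebyshev's inequality, $T\ge c_0s\ln\tau$ with high probability, for an absolute constant $c_0>0$.

By construction, the lower block of $\Gamma^Tf$ vanishes. Hence, for large $\tau$,
$$f^T\Sigma f=\tau^{-2}\sum_{i\le s}f_i^2+\frac{T^2}{hs}\le\frac{MT}{\tau^2}+\frac{T^2}{hs}\le\frac{2T^2}{hs}.$$
If $\|x-\theta_0\|_H^2\le hs/8$, then
$$|x|_w\ge f^T\theta_0-\|f\|_\Sigma\|x-\theta_0\|_H\ge T/2 ,$$
and (10) gives $\lambda\le C_0\tau$ with $C_0:=2/c_0$.

We have shown that, with high probability, every $\lambda>C_0\tau$ produces on the main block
$$\|x-\theta_0\|_H^2>hs/8,\qquad\text{and therefore}\qquad\|x-z\|_H^2>hs/10>2n .$$
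The first inequality and (9) give the bound on the prediction error for all $\lambda$. The second shows that the solution for $R^2=2n$ has $\lambda\le C_0\tau$, so (9) gives the bound on $F$.

**Part (b).** Let $\tau=\lfloor\sqrt\kappa\rfloor$. Take $\lfloor s/2\rfloor$ pairs with true parameter $(\tau/2,-\tau/2)^T$, and $p=\lfloor s\tau^2/1000\rfloor$ null pairs. With high probability, at least $s/6$ of the former have $|\omega_\pm|\le1$.

Consider such a pair, with solution $x$, and let $\lambda>\tau$. Suppose that $\|x-\theta_0\|_2<\tau/2$. Then $x_1>0>x_2$, and (3) gives $e_-^T(z-x)=\sqrt2\lambda$. This is impossible, since $e_-^T(z-x)\le1+\tau/2$. Hence $\|x-\theta_0\|_H\ge\tau/2$, and $\|x-z\|_H\ge\tau/2-\sqrt2\ge\tau/4$.

Thus, for every $\lambda>\tau$, the total prediction error is at least $s\tau^2/24$, and $\|\hat\theta(\lambda)-z\|_H^2\ge s\tau^2/96>2n$. We conclude as in (a), using (9) with $C_0=1$. ∎

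## Appendix E: Proof of Theorem 3.4

We show that an algorithm for either task contradicts Assumption 3.1.

**The reduction.** The parameters $k$, $B\ge1$ and $\delta$ are chosen below. In both cases $k$ is a fixed power $n^{c'}$, $0<c'<1$, rounded down, with $k\le s$ and $sk\le n$. Put
$$d=k^2,\qquad m=\lfloor k^{2-\delta}\rfloor,\qquad\beta=\frac{B(k+1)}{1+B(k+1)} .$$
We use $2m$ samples, which is within the range of Assumption 3.1 with $\delta/2$ in place of $\delta$.

Write a sample as $(y,x)\in\mathbb R\times\mathbb R^d$. Under the spiked law, its density is proportional to
$$\exp\{-\tfrac12[y^2+\|x\|_2^2+B(\sigma^Tx-y)^2]\}.$$
Set $\vartheta:=B\sigma/(1+B)$ and $\nu:=(1+B)/(1+Bk)\in[1/k,1]$. Then
$$y\mid x\sim\mathcal N\big(\vartheta^Tx,(1+B)^{-1}\big),\qquad x\mid y\sim\mathcal N\big(\nu y\vartheta,(I+B\sigma\sigma^T)^{-1}\big),$$
and $\mathrm{Var}\,y\to1$.

From now on, $(y,X)$ and $(y',X')$ denote the two halves of the sample, with $X,X'\in\mathbb R^{m\times d}$. Draw $\zeta\sim\mathcal N(0,(\ln n-1)I)$, and form
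$$u:=\frac{X'^Ty'/\|y'\|_2+\zeta}{\sqrt{\ln n}},\qquad\mu:=\frac{\nu\|y'\|_2}{\sqrt{\ln n}} .$$
Given $(\sigma,y')$, the vector $u$ is Gaussian with mean $\mu\vartheta$. Its covariance differs from $I$ by a rank-one matrix of norm at most $1/\ln n$. Its law is therefore within $o(1)$ of $\mathcal N(\mu\vartheta,I)$ in total variation. Call a block *ideal* if $u$ has exactly the latter law.

We will specify a vector $y^+$ and a number $p\le1+B$ such that $y^+\mid(\sigma,X)\sim\mathcal N(X\vartheta,I/p)$ under the spiked law. Define
$$H_0:=pX^TX+\mu^2I,\qquad z_0:=H_0^{-1}(pX^Ty^++\mu u).$$
For an ideal block, $z_0\sim\mathcal N(\vartheta,H_0^{-1})$ given $(\sigma,X,y')$.

Let $J=\lfloor s/k\rfloor$. Simulate $J-1$ independent ideal blocks, each with its own $\sigma$, and insert $(z_0,H_0)$ among them at a uniformly random position. Add $n-Jd\ge0$ independent standard normal coordinates with true value zero. Run the algorithm on this block diagonal instance, stopping it at its polynomial time bound. Let $\hat\vartheta$ be its output on the inserted block.

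Under the spiked law, we may treat the inserted block as ideal, at a cost of $o(1)$ in probability. The true parameter is then $s$-sparse. With probability $1-o(1)$, all blocks satisfy $\|X\|^2\le9d$ and $m/2\le\|y'\|_2^2\le2m$. The eigenvalues of $H$ then lie between $m/(2k^2\ln n)$ and $20Bd$, so
$$\mathrm{Cond}(H)=O(Bk^{2+\delta}\ln n). \tag{11}$$

The position of the inserted block is independent of the instance and of the output. By Markov's inequality, its share of the prediction error, and of the number of non-zero entries, is $O_p(1/J)$ times the total. Its prediction error is at least $p\|X(\hat\vartheta-\vartheta)\|_2^2$.

**Part (a).** Take $\delta=\min\{\varepsilon/2,0.1\}$, $B=1$ and $k=\lfloor n^{b/(2+2\delta)}\rfloor$. The hypotheses give $k\le s$ and $sk\le n$, and (11) is at most $\kappa$ for large $n$. Draw $e\sim\mathcal N(0,I_m)$, and put $y^\pm:=y\pm e$ and $p=2/3$. Declare "spiked" if
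$$(y^-)^TX\hat\vartheta>\tfrac12\sqrt m\,\|X\hat\vartheta\|_2 .$$

Under the null law, $y^-\sim\mathcal N(0,2I)$ is independent of $X$ and of the input of the algorithm. The test therefore errs with probability $o(1)$.

Under the spiked law, since $\sqrt\kappa=O(k^{1+\delta})$ and $k\le\sqrt n$,
$$\|X(\hat\vartheta-\vartheta)\|_2^2=O_p(n^{-\varepsilon}s\sqrt\kappa/J)=O_p(mk^{2\delta}n^{-\varepsilon})=o_p(m).$$
Since $\mathrm{Var}(\vartheta^Tx)\to1/2$, both $\|X\vartheta\|_2^2/m$ and $(y^-)^TX\vartheta/m$ tend to $1/2$ in probability. Also $\|y^-\|_2^2=O_p(m)$. Thus
$$(y^-)^TX\hat\vartheta/\|X\hat\vartheta\|_2=(1+o_p(1))\sqrt{m/2},$$
and the test succeeds with probability $1-o(1)$.

**Part (b).** Let $\gamma:=a+b-1$, so that $0<\gamma\le\min\{a,1-a\}$. Take
$$\delta=\min\{\varepsilon,\gamma\}/10,\qquad k=\lfloor n^{\gamma-4\delta}\rfloor,\qquad B=n^{1-a-\gamma+6\delta},$$
together with $y^+=y$ and $p=1+B$. Again $k\le s$ and $sk\le n$. Since $k^\delta\le n^{\delta/2}$,
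$$Bk^{2+\delta}\le n^{b-3\delta/2},\qquad JBm\ge c\,n^{1+3\delta/2}.$$
In particular, (11) is at most $\kappa$ for large $n$. Declare "spiked" if $\hat\vartheta$ has at most $m/\ln^2n$ non-zero entries and $\|y-X\hat\vartheta\|_2^2\le m/2$.

Under the null law, $y$ is independent of $X$. For a fixed support of size $j\le m/\ln^2n$, the smallest residual is $\chi^2_{m-j}$, and it is below $m/2$ with probability at most $e^{-cm}$. There are $e^{o(m)}$ such supports, so the test errs with probability $o(1)$.

Under the spiked law, the number of non-zero entries of $\hat\vartheta$ is
$$O_p(n^{\gamma-\varepsilon}s/J)=O_p(k^2n^{4\delta-\varepsilon})=O_p(mn^{-\varepsilon/2}).$$
Every point of the ellipsoid has prediction error at most $2R^2+2\|z-\theta_0\|_H^2=O_p(n\ln n)$. Hence
$$\|X(\hat\vartheta-\vartheta)\|_2^2=O_p\big(n\ln n/(JB)\big)=o_p(m).$$
Finally, $\|y-X\vartheta\|_2^2=O_p(m/B)=o_p(m)$. The test therefore succeeds with probability $1-o(1)$.

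In both parts, $k$ takes every large integer value as $n$ grows, and $n$ is polynomial in $k$. We have thus obtained a polynomial-time test that contradicts Assumption 3.1. ∎

## References

[1] C. R. Rojas, B. Wahlberg, and H. Hjalmarsson, "A sparse estimation technique for general model structures," in *Proc. European Control Conference*, Zürich, 2013.

[2] C. R. Rojas and H. Hjalmarsson, "Sparse estimation based on a validation criterion," in *Proc. 50th IEEE CDC-ECC*, Orlando, 2011.

[3] L. Breiman, "Better subset regression using the nonnegative garrote," *Technometrics*, vol. 37, 1995.

[4] H. Zou, "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, vol. 101, 2006.

[5] H. Wang and C. Leng, "Unified LASSO estimation by least squares approximation," *Journal of the American Statistical Association*, vol. 102, 2007.

[6] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, 1995.

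[7] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571, 2020.

[8] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[9] C.-H. Zhang and J. Huang, "The sparsity and bias of the Lasso selection in high-dimensional linear regression," *Annals of Statistics*, vol. 36, 2008.

[10] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Annals of Statistics*, vol. 37, 2009.

[11] S. van de Geer, P. Bühlmann, and S. Zhou, "The adaptive and the thresholded Lasso for potentially misspecified models," *Electronic Journal of Statistics*, vol. 5, 2011.

[12] R. Pathak and C. Ma, "On the design-dependent suboptimality of the Lasso," arXiv:2402.00382, 2024.

[13] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Transactions on Information Theory*, vol. 57, 2011.

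[14] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, vol. 11, 2017.

[15] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103, 2024.

[16] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *Proc. Conference on Learning Theory*, 2024.

[17] G. Bresler, S. M. Park, and M. Persu, "Sparse PCA from sparse linear regression," in *Advances in Neural Information Processing Systems 31*, 2018.
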